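# Sort Your Opponent's Strategy: A Short Proof that Simple Automata Are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent who faces an unknown automaton in the repeated Prisoner's Dilemma may need exponential time to learn it. The main theorem of Mor, Goldman and Rosenschein states that a *simple* automaton with at most $Q$ states can be learned in time $O(Q)$.

We give a shorter proof. A single rearrangement, sorting the states by the learner's payoff, replaces the four lemmas of the original argument. A fixed sequence of $3Q+1$ moves then identifies the opponent.

We also consider the larger class obtained by allowing ties in the definition of simplicity. There the linear bound is false, but the same rearrangement gives a polynomial one.

**Keywords:** Learning, repeated games, automata, bounded rationality

## 1 Introduction

A player can respond optimally only to a strategy that she knows well enough. Without communication, she must obtain this knowledge by playing, and each experiment changes the state of her opponent. We ask how long this takes when player A follows a fixed finite automaton and player B learns.

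The game is the Prisoner's Dilemma (Figure 1), with fixed rational payoffs $T>R>P>S$.

| | B plays $D$ | B plays $C$ |
|---|---|---|
| **A plays $D$** | $P,P$ | $T,S$ |
| **A plays $C$** | $S,T$ | $R,R$ |

Figure 1: The payoffs to A and to B

Mor, Goldman and Rosenschein [Mor *et al.*, 1996] call an automaton simple if it is less complex than every automaton that supports the same payoff vector. Their Theorem 3 says that simple automata are learnable in polynomial time, and gives the bound $O(Q)$.

As printed, the definition compares an automaton with itself, which makes the class empty. One can either exempt the automaton itself or allow ties. Under the first reading we prove the theorem with its linear bound. Under the second we prove polynomial learnability, and show that no linear bound is possible.

### 1.1 Related Work

The only earlier proof we know is the original one. It uses three lemmas to bring an automaton into a canonical form, and a fourth to count these forms. It then enumerates them, which does not yield the linear bound. We take from it the idea of grouping states of equal type, but use none of its lemmas.

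Ordering a prescribed play by the follower's payoff, in order to preserve her incentives, appears in [Collina *et al.*, 2023]. Answering all deviations with one worst punishment is the idea of [Abreu, 1988]. The structure of equilibrium automata with few states was studied in [Abreu and Rubinstein, 1988]. What we add is that sorting never requires an extra state.

Our learner for the class with ties uses two familiar devices. It tells states apart by a set of tests [Angluin, 1987], and it replaces a reset by a homing experiment [Rivest and Schapire, 1993]. Combination locks were used against learning players in [Fortnow and Whang, 1994].

### 1.2 Outline of this paper

Section 2 fixes the model, and Section 3 contains the sorting argument. Section 4.1 shows what goes wrong when ties are allowed. Section 4.2 proves the main theorem, using only Section 3. Section 4.3 extends polynomial learnability to the class with ties.

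## 2 Preliminaries

Each state of an automaton prescribes a move for A and has two outgoing edges, one for each move of B. As in [Mor *et al.*, 1996], automata are connected: every state can be reached from every other. We identify isomorphic automata.

Each edge pays B one of $S,P,R,T$. This payoff determines both moves, so we may speak of each player's *part* in it.

**Def. 1 [Support]** *An automaton* supports $\langle\alpha,\beta\rangle$ *if there is a real function $h$ on its states with the following properties.*

- *Every edge from $v$ to $w$ that pays B the amount $p$ satisfies*
$$h(v)\ \ge\ p-\beta+h(w). \tag{1}$$
- *Exactly one edge out of each state is* tight, *that is, satisfies (1) with equality. The other edge is the* deviation.
- *The tight edges contain exactly one cycle, the* consensus cycle, *and it pays A an average of $\alpha$.*

Summing (1) shows that a closed walk pays B at most $\beta$ on average, with equality exactly when all its edges are tight. It also shows that, for a state $o$ of the consensus cycle, $h(v)-h(o)$ is the maximum of $\sum(p-\beta)$ over walks from $v$ to $o$. Thus the tight edges do not depend on the choice of $h$. They form B's best response.

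Def. 1 writes out Def. 4 of [Mor *et al.*, 1996] together with the conventions of their footnotes 2 and 3, on which their notion of type depends. These say that the supported play is an equilibrium and that B's best response is unique in every state. When B has a unique best cycle and a unique best route into it from each state, the maximum above supplies $h$.

**Def. 2 [Types, scripts, chunks]** *The* type *of a state is B's payoff on its tight edge. Its* script *is the infinite sequence of types met by following tight edges from it. A* chunk *is a maximal set of states of one type that is connected by tight edges, ignoring direction.*

Our main theorem also holds if deviations may connect a chunk (see Remark 2).

**Def. 3 [Simple automata]** *Write $M<_c M'$ if $M$ has fewer states than $M'$, or equally many states and fewer chunks.*

- $M\in C_{simp}$ *if $M$ supports some $\langle\alpha,\beta\rangle$ and $M<_cM'$ for every other $M'$ that supports it.*
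- $M\in C_{tie}$ *if $M$ supports some $\langle\alpha,\beta\rangle$ and no $M'<_cM$ supports it.*

Clearly $C_{simp}\subseteq C_{tie}$.

**Def. 4 [Learning time]** *B knows a bound $Q\ge2$ on the number of states. She does not know the starting state, cannot restart the automaton, and observes only A's moves. She maintains a conjecture about the whole automaton and its current state. Her* learning time *is the number of rounds after which this conjecture remains correct.*

## 3 Sorting an Automaton Strategy

B can always defect, so $P\le\beta\le T$. If $\beta=P$, constant defection leads to a cycle on which every payoff is $P$, and this must be the consensus cycle. If $\beta=T$, every payoff on the consensus cycle is $T$. These two vectors are supported by the one-state automata ALL-D and ALL-C, respectively. So every other member of $C_{tie}$ has $P<\beta<T$.

**Def. 5 [Sorted automata]** *Let $t_1\le\dots\le t_n$ be types with $t_1\le P$, and let $0\le m<n$. The* sorted automaton *has states $1,\dots,n$. In state $i$, A plays his part of $t_i$. If B plays hers, the automaton moves* forward *to $i+1$, where $n+1$ stands for $m+1$. Otherwise it moves to state 1.*

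A sorted automaton is connected, since every state is reachable from state 1 and has an edge back to it.

**Theorem 1** *Let $M$ support $\langle\alpha,\beta\rangle$, with $P<\beta<T$. Then some sorted automaton $M^*$ supports $\langle\alpha,\beta\rangle$, with the forward edges as its tight edges. It has no more states than $M$ has distinct scripts, and no more chunks than $M$ has distinct types.*

**Proof.** Normalize $\min h=0$. Let $v_1,v_2,\dots$ be the walk along tight edges from a state with $h(v_1)=0$, and let $\tau_1\tau_2\cdots$ be its script. Then
$$h(v_j)=\sum_{l<j}(\beta-\tau_l).$$
A state in which A cooperates has an edge paying $T$, so $h\ge T-\beta>0$ there. Hence $\tau_1\le P$. In a state of type $R$ this edge is the deviation, so $h>T-\beta$.

Let $v_{n+1}$ be the first state of the walk whose script has already occurred, say at $v_{m+1}$. The block $\tau_{m+1}\cdots\tau_n$ repeats forever, so its average payoffs are $\langle\alpha,\beta\rangle$. Let $t=\min(\tau_1,\dots,\tau_n)\le P$. Take $t_1,\dots,t_n$ to be $m$ copies of $t$, followed by the block in increasing order. This defines $M^*$. For $1\le i\le n+1$ put
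$$h^*(i)=\sum_{l<i}(\beta-t_l).$$

We have $h^*(n+1)=h^*(m+1)=m(\beta-t)\ge0$, so all forward edges are tight. Also $h^*(1)=0$ and $h^*$ is concave, so $h^*\ge0$. The other edge out of state $i$ leads to state 1. If it pays $p$, we must check that $h^*(i)>p-\beta$.

- If $t_i$ is $S$ or $P$, then $p\le P<\beta$.
- If $t_i=T$, then $p=R$, and $h^*(i)=T-\beta+h^*(i+1)>R-\beta$.
- If $t_i=R$, then $p=T$. Say $t_i$ is the $k$-th $R$ of the sorted block, and let $\tau_j$ be the $k$-th $R$ of the original block. Compare the sums $h^*(i)$ and $h(v_j)$. Each of the first $m$ terms is at least as large in $h^*(i)$. From the block, both sums contain $k-1$ terms $\beta-R$. The sum $h^*(i)$ contains all of the block's positive terms $\beta-S$ and $\beta-P$, and none of its negative terms $\beta-T$. Therefore $h^*(i)\ge h(v_j)>T-\beta$.

So $M^*$ supports $\langle\alpha,\beta\rangle$. The states $v_1,\dots,v_n$ have distinct scripts, and $M^*$ has one chunk for each type it uses. This gives both bounds. $\square$

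**Corollary 1** *If $M\in C_{tie}$, its states have distinct scripts and it has at most four chunks. If $M\in C_{simp}$ has more than one state, then $M=M^*$.*

**Proof.** One-state automata are trivial. Otherwise $M^*$ has no more states and no more chunks than $M$, so minimality forces equality in both. Thus $M$ has as many scripts as states, and as many chunks as types. In $C_{simp}$, no other automaton can tie with $M$. $\square$

## 4 Slowly and Quickly Learnable Strategies

### 4.1 Ties Rule Out Linear Time

**Theorem 2** *For $(T,R,P,S)=(5,3,1,0)$, every learner needs $\Omega(Q^2)$ expected rounds against some member of $C_{tie}$.*

**Proof.** Let $k=\lfloor Q/8\rfloor$. By Bertrand's postulate there is a prime $n$ with $4k<n\le8k$. For $k<a\le2k$, let $M_a$ be the sorted automaton with $m=0$ and types $S^aP^bT^k$, where $b=n-a-k$. Its cycle has $\beta=1+(4k-a)/n\in(1,2)$, $\alpha>\beta$ and $\alpha+\beta<5$. The first two cases in the proof of Theorem 1 show that $M_a$ supports this vector.

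Any cycle with these averages has length divisible by $n$, the denominator of $\beta$. Since $\alpha>\beta>1$, it uses $S$ and at least one of $R,T$. Since $\alpha+\beta<5$, it needs a third type. Hence $M_a\in C_{tie}$.

Start $M_a$ in state 1. Before A first cooperates, some maximal run of $C$'s by B must end in state $a+1$. Such a run begins either in state 1 or in a state of type $P$, from which $C$ leads to state 1. So if its length is $\ell$, then $a+1$ divides $\ell+1$ or $\ell$. This holds for at most $(2\ell+1)/k\le3\ell/k$ values of $a$.

Fix B's random choices, and consider her first $\lfloor k^2/6\rfloor$ moves against constant defection. Their runs serve at most $k/2$ of the $k$ values of $a$. For all other values she sees the same history, so her conjecture is right for at most one of them. Averaging over $a$ and over her random choices gives the bound. $\square$

**Remark 1.** The class $C_{tie}$ cannot be enumerated in polynomial time. For each $i\le a+b$, the deviation from state $i$ of $M_a$ may lead to any of the states $1,\dots,i$ without affecting Def. 1. This gives $(a+b)!$ distinct members. So the bound $4!\,Q^3$ in Lemma 3.4 of [Mor *et al.*, 1996] fails if ties are allowed.

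**Remark 2.** Suppose that deviations may also connect a chunk. The proofs of Theorem 1, Corollary 1 and Theorem 3 below are unchanged, because every automaton they construct has one chunk per type.

With ties, however, this reading makes learning exponential. Rearrange the first $a+b$ types of $M_a$ in any order that begins $SP$. Send the deviation from each of these states to whichever of states 1 and 2 has the same type. The result supports the same vector with $n$ states and three chunks. Starting from state 1, B sees only $D$ until she plays her parts for states $3,\dots,a+b$ consecutively. There are $\binom{a+b-2}{a-1}\ge2^k$ such codes, and $r$ rounds try at most $r$ of them.

### 4.2 Simple Automata Are Learnable in Linear Time

**Theorem 3** *The class $C_{simp}$ is learnable in time $O(Q)$. Specifically, A's replies to the moves $C^{2Q}DC^{Q}$ determine his automaton and its current state.*

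**Proof.** We first list the possible automata, and then read off their replies.

Let $M\in C_{simp}$ have more than one state. By Corollary 1 it is sorted. We claim that A defects only in state 1, and that the forward edge of any state of type $T$ leads to state 1. Otherwise, redirect the deviation of an offending state:

- If A defects there, make the deviation a loop. It pays at most $P<\beta$.
- If the type is $T$, make the deviation parallel to the forward edge. It pays $R<T$.

In both cases (1) stays strict, and the tight edges are unchanged. The consensus cycle contains a state other than the offending one, since a one-state cycle would have type $R$. That state still has an edge to state 1, so the automaton stays connected. It differs from $M$, because its deviations have two different targets. Thus it ties with $M$, a contradiction.

If type $T$ occurs, the claim shows that $m=0$ and the types are $t_1R^{n-2}T$. Call this automaton an *$S$-ring* or a *$P$-ring*, according to $t_1$.

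Otherwise the types are $t_1R^{n-1}$. Here $m>0$, or else both edges from state $n$ would lead to state 1 and defection would pay B more. So states $2,\dots,n$ share a script, and $n=2$. The automaton is TIT-FOR-TAT if $t_1=S$, and WIN-STAY-LOSE-SHIFT if $t_1=P$.

Against $C^{2Q}$, an $S$-ring repeats $DC^{n-1}$, so A defects at least twice with cooperation in between. This reveals $n$ and the state. Each of the other automata changes its move at most once and settles in a fixed state. Its replies to $DC^Q$ are then as follows.

| Automaton and state | Replies |
|---|---|
| ALL-C | $C^{Q+1}$ |
| ALL-D | $D^{Q+1}$ |
| TIT-FOR-TAT, state 2 | $CDC^{Q-1}$ |
| WIN-STAY-LOSE-SHIFT, state 1 | $DC^{Q}$ |
| WIN-STAY-LOSE-SHIFT, state 2 | $CD^{Q}$ |
| $P$-ring, state 1 | $DC^{n-1}D^{Q+1-n}$ |

These replies are all different, and B can decode them in one pass. $\square$

### 4.3 A learning algorithm that allows ties

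The proof just given shows that $C_{simp}$ is a thin class, whereas $C_{tie}$ is exponentially large by Remark 1. To learn the larger class, B enumerates scripts instead of automata.

A *candidate* is a sequence of types $xyyy\cdots$, where $y$ is nonempty and $xy$ has length at most $Q$ and at most five runs of equal letters. Its *mean* is the average of $y$. The list $W$ of candidates has size $O(Q^6)$.

In a *trial* of a candidate, B plays her part of it for $Q^2$ rounds. The trial *succeeds* if A plays his part throughout. The *rest* of the candidate is the suffix not yet played.

**Theorem 4** *The class $C_{tie}$ is learnable in polynomial expected time.*

**Proof.** Let A's automaton be $M\in C_{tie}$, supporting $\langle\alpha,\beta\rangle$. A chunk of $j$ states needs $j-1$ of its $j$ tight edges to be connected, so at most one tight edge leaves it. By Corollary 1, a tight walk therefore changes type at most four times before repeating a state. Hence every script of $M$ is a candidate, and its mean is $\beta$.

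**Lemma 4.1** *(a) If a trial succeeds, the candidate has mean at most $\beta$. If the mean equals $\beta$, the trial ends in the unique state whose script is the rest of the candidate.*

*(b) Distinct states have different sets of successful candidates.*

**Proof.** (a) The pair (state, rest) takes at most $Q^2$ values, so it repeats during the trial. Between two occurrences, $M$ makes a closed walk whose payoffs, repeated forever, form that rest. So the mean is at most $\beta$. In case of equality the walk is tight, so the rest is the script of the current state. This remains true until the trial ends. Uniqueness follows from Corollary 1.

(b) Suppose that $v$ and $w$ have the same successful candidates, with $h(w)\le h(v)$. The script $\sigma$ of $v$ succeeds from both. By (a), the two trials end in the same state $u$. They have the same payoffs, so summing (1) gives
$$h(v)-h(u)=\sum(p-\beta)\le h(w)-h(u).$$
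Equality must hold, so the walk from $w$ is tight too. Thus $w$ has script $\sigma$, and $w=v$. $\square$

B keeps a record $\mu$, initially $-\infty$, and runs Map (Figure 2) repeatedly without resetting $\mu$. Her conjecture is the output of the last completed run, with the current state updated as she plays.

```
Home:
  Repeat { try a uniformly random σ in W }
  until the trial succeeds and mean(σ) ≥ μ
  μ ← mean(σ)
  Keep playing σ until its rest, now periodic,
    is lexicographically least among its rotations

Signature(x):
  For each σ in W { Home; play the word x; try σ }
  Return the set of σ that succeeded after x

Map:
  Keep the empty word and compute its signature
  For each kept word x and each move c {
    Compute Signature(xc); if it is new, keep xc
    Draw a c-edge from x to the kept word with that signature
    If more than Q words are kept, abandon this run
  }
  Home; output the graph, with the empty word as current state
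```

Figure 2: The learner for the class with ties

By part (a) of the lemma, $\mu\le\beta$ always. Once $\mu=\beta$, every call of Home ends in the same state $o$, namely the state of the consensus cycle with the least script. By part (b), two words then have the same signature exactly when they lead from $o$ to the same state. A's move in that state is seen in the first round of any trial from it. Since $M$ is connected, every run of Map that starts with $\mu=\beta$ outputs $M$ and its current state.

Each draw in Home is the script of the current state with probability at least $1/|W|$, and such a draw ends the call with $\mu=\beta$. So $\mu$ reaches $\beta$ within $|W|$ expected draws, and each call takes at most $|W|$ expected draws.

After $\mu$ reaches $\beta$, it suffices to finish the current run and one more. This takes $O(Q|W|)$ calls. Consecutive draws are $O(Q^2)$ rounds apart, so the expected learning time is $O(Q^3|W|^2)$. The computation per round is also polynomial. $\square$

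By Markov's inequality, B may stop experimenting after $1/\delta$ times this bound. With probability at least $1-\delta$ she then knows $M$ and can play her best response.

## 5 Conclusions and Future Work

Sorting a best-response play by the learner's payoff preserves her incentives and costs no states. When simplicity means strict minimality, this leaves so few automata that one fixed sequence of $3Q+1$ moves separates them. When ties are allowed, the automata are numerous but their scripts are few, which suffices for polynomial learning.

For the class with ties, we have not tried to optimize the exponent, and a wide gap remains above the quadratic lower bound. We also do not know an efficient deterministic learner for this class. Finally, the sorting argument uses the order of the four payoffs, and it would be interesting to know which other games admit it.
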